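\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTex}{\mathrm{OPT}_{\mathrm{ex}}}

\title{On the value of waiting in unit-time two-machine\\ open shop scheduling with time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimization of total completion time in a two-machine open shop with unit-time operations and integer time lags is NP-hard in the strong sense. A job in this shop may wait longer than its lag requires, and we ask what this freedom is worth. We show that asymptotically it is worth nothing. The time-indexed linear relaxation has the same value whether or not waiting is allowed, and forbidding all waiting increases the optimal total completion time of $n$ jobs by a factor of at most $1+O(n^{-1/9}\log n)$, whatever the lags. For the makespan we find a sharp threshold. If $l_{\min}$ is the shortest lag, then waiting gains nothing whenever the optimal makespan is at most $2l_{\min}+2$, whereas it can gain a factor approaching $\frac{3}{2}$ when the optimal makespan is $2l_{\min}+3$. On a single machine waiting can gain a constant factor even for total completion time.
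\end{abstract}

\section{Introduction}

Time lags between the operations of a job come in two kinds. A \emph{minimal} lag models transportation or cooling, after which the job can be stored until a machine is ready for it. An \emph{exact} lag models a process that leaves no such choice, for instance a chemical reaction or the return of a radar pulse. We compare the two kinds in the two-machine open shop with unit-time operations. There are $n$ jobs $J_1,\dots,J_n$, all available at time $0$. Job $J_j$ needs one unit of time on machine $M_1$ and one on machine $M_2$, in either order, and it has an integer lag $l_j\geq 0$. A machine handles one operation at a time, and at least $l_j$ time units must pass between the end of the earlier operation of $J_j$ and the start of its later operation. Any time in excess of $l_j$ is the \emph{waiting} of $J_j$. A schedule is \emph{exact} if no job waits.

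For minimal lags, Yu \cite{Y96} and Yu et al.\ \cite{YHL04} prove that the makespan problem, $O2|p_{ij}=1,l_j|C_{\max}$ in the three-field notation, is NP-hard in the strong sense. Munier-Kordon and Rebaine \cite{MR10} give an algorithm with asymptotic ratio $\frac54$ for it. Brucker et al.\ \cite{BKCS04} prove strong NP-hardness for total completion time with weights or with release dates, and Kubiak \cite{K21} proves it for $O2|p_{ij}=1,l_j|\sum C_j$ itself. Exact lags have a largely separate literature. For unit-time operations and the makespan, Ageev and Baburin \cite{AB07} give a $\frac74$-approximation algorithm on a single machine and a $\frac32$-approximation algorithm in the two-machine flow shop. Fischer and Gy\"orgyi \cite{FG23} give constant-factor algorithms for several cases of total completion time on a single machine. Shops that forbid waiting are known to behave irregularly: Spieksma and Woeginger \cite{SW05} show that speeding up a machine can make the optimum of a no-wait flow shop worse.

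The reduction in \cite{K21} ends by showing that no job waits in a schedule that meets the threshold on total completion time. There this is forced by the choice of the numbers. We ask how much of it survives for arbitrary lags, that is, how much waiting can reduce the total completion time. We are not aware of earlier work on this question. Let $\OPT$ be the least total completion time of a schedule and $\OPTex$ the least total completion time of an exact schedule. In this paper we prove that for every instance
\[
\OPT\ \leq\ \OPTex\ \leq\ \OPT+O(n^{17/9}\log n),
\]
with an absolute constant. Since $\OPT>\frac{n^2}{2}$, the ratio of the two optima tends to $1$ uniformly in the lags. The reason is an identity: the time-indexed linear relaxations of the two problems always have the same value. We do not know whether $\OPTex=\OPT$ always holds.

The result depends on both the objective and the machines. Put $l_{\min}=\min_j l_j$. For the makespan we prove that some optimal schedule is exact whenever the optimal makespan is at most $2l_{\min}+2$, and that a factor approaching $\frac32$ can be lost already at $2l_{\min}+3$. For total completion time on a single machine we give instances that lose a factor of at least $\frac{27}{26}-o(1)$. Section \ref{sec:lp} proves the identity, Section \ref{sec:round} derives the bound on $\OPTex$ from it, and Sections \ref{sec:cmax} and \ref{sec:single} deal with the makespan and the single machine.

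\section{Fractional schedules}\label{sec:lp}

Put $d_j=l_j+1$. Rounding all start times down to integers keeps a schedule feasible, keeps an exact schedule exact, and delays no job. We therefore assume that each operation fills a \emph{slot} $t=1,2,\dots$, that is, an interval $[t-1,t]$. A schedule then gives $J_j$ two slots $a_j\geq 1$ and $b_j\geq a_j+d_j$, with at most two operations in any slot, and $C_j=b_j$. Conversely, any such choice of slots is a schedule. Indeed, the multigraph with the slots as vertices and the jobs as edges consists of paths and cycles. We direct each of them consistently, and process every job on $M_1$ at its tail and on $M_2$ at its head. Since $\sum_j(a_j+b_j)\geq n(n+1)$ and $b_j>a_j$, we have $\OPT>\frac{n^2}{2}$.

We shall use the following \emph{insertion rule}. In a schedule of fewer than $n$ jobs, fewer than $n$ slots are full, and each full slot equals $a$ or $a+d_j$ for at most two values of $a$. Hence a missing job $J_j$ can be added without waiting and with $a_j\leq 2n$.

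A \emph{fractional schedule} is a family of numbers $x_{jab}\geq 0$, for $a\geq1$ and $b\geq a+d_j$, finitely many of them positive, such that
\[
\sum_{a,b}x_{jab}=1\quad\text{for each }j,\qquad\qquad
\sum_j\ \sum_{a,b:\ t\in\{a,b\}}x_{jab}\leq 2\quad\text{for each }t.
\]
The second sum is the \emph{load} of slot $t$. The cost of $x$ is $\sum b\,x_{jab}$, and $x$ is exact if $x_{jab}=0$ whenever $b>a+d_j$.

Consider the linear program that minimizes the cost over the exact fractional schedules that use only $a\leq 2n+1$. It is feasible by the insertion rule. Let $x^*$ be an optimal solution and $V$ its cost. We set out to show that every fractional schedule, exact or not, costs at least $V$.

By duality there are numbers $K_j$ and prices $p(t)\geq0$ such that
\begin{equation}\label{eq:dual}
a+p(a)+p(a+d_j)\geq K_j
\end{equation}
for all $j$ and $1\leq a\leq 2n+1$, and
\begin{equation}\label{eq:value}
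V=\sum_j(K_j+d_j)-2\sum_t p(t).
\end{equation}
By complementary slackness only slots of load $2$ in $x^*$ have a positive price. There are at most $n$ of them, so for each $j$ some $a\leq 2n+1$ has $p(a)=p(a+d_j)=0$. Thus $K_j\leq 2n+1$. It follows that for $a\geq 2n+1$ the inequality (\ref{eq:dual}) holds with any non-negative prices.

Fix the numbers $K_j$. Call a non-negative function $p$ on the slots \emph{admissible} if it has finite support and satisfies (\ref{eq:dual}) for all $j$ and all $a\geq1$. Let $\mathcal P$ be the set of admissible functions that satisfy (\ref{eq:value}). By weak duality these are the admissible functions with the least sum $\sum_tp(t)$. They vanish for $t\geq 2n+1+\max_jd_j$, since setting such a price to zero keeps a function admissible. Hence $\mathcal P$ is a non-empty compact set.

We now show that $\mathcal P$ contains a non-increasing function. Write $y_t=p(t)-p(t+1)$ and choose $p\in\mathcal P$ that minimizes
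\[
Q(p)=\sum_{t\geq1}\Big(\frac{y_t^2}{2}-y_t\Big).
\]
Suppose that $y_t<0$ for some $t$. Put $\psi_0=-1$, and for $t\geq1$ put
\[
\psi_t=\begin{cases}
1&\text{if }y_t<0,\\
0&\text{if }0\leq y_t\leq 1,\\
-1&\text{if }y_t>1.
\end{cases}
\]
For a small $\varepsilon>0$ consider the two functions
\[
p'(t)=p(t)+\varepsilon\psi_t,\qquad\qquad p''(t)=p(t)-\varepsilon\psi_{t-1}\qquad(t\geq1).
\]

\emph{Both are admissible.} They have finite support. They are non-negative because $\psi_t=-1$ implies $p(t)>1$, and $\psi_{t-1}=1$ implies $p(t)>p(t-1)\geq0$. It remains to check the finitely many inequalities (\ref{eq:dual}) with $a\leq 2n$, and for small $\varepsilon$ only those that $p$ satisfies with equality. Take such a pair $j,a$ and write $d=d_j$. Comparing it with the inequality for $a+1$ gives $y_a+y_{a+d}\leq1$. If one of these two terms exceeds $1$, then the other is negative. Therefore $\psi_a+\psi_{a+d}\geq0$, as $p'$ requires. If $a\geq2$, then comparing with the inequality for $a-1$ gives $y_{a-1}+y_{a+d-1}\geq1$. If one of these terms is negative, then the other exceeds $1$. Therefore $\psi_{a-1}+\psi_{a+d-1}\leq0$, as $p''$ requires. For $a=1$ the last inequality holds because $\psi_0=-1$.

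\emph{Both have a smaller value of $Q$.} Write $s^+=\max\{s,0\}$. For $s=1,0,-1$ the expression $(y_t-1)s+s^+$ equals $y_t$, $0$, $1-y_t$ respectively, so among these three values of $s$ it is least at $s=\psi_t$. Hence
\begin{equation}\label{eq:entropy}
(y_t-1)(\psi_t-s)\leq s^+-\psi_t^+\qquad\text{for }t\geq1\text{ and }s\in\{-1,0,1\},
\end{equation}
and the inequality is strict if $\psi_t=1$ and $s\neq1$. By (\ref{eq:entropy}), the derivatives of $Q(p')$ and $Q(p'')$ at $\varepsilon=0$ are
\begin{align*}
\sum_{t\geq1}(y_t-1)(\psi_t-\psi_{t+1})&<\sum_{t\geq1}(\psi_{t+1}^+-\psi_t^+)=-\psi_1^+\leq0,\\
\sum_{t\geq1}(y_t-1)(\psi_t-\psi_{t-1})&<\sum_{t\geq1}(\psi_{t-1}^+-\psi_t^+)=\psi_0^+=0.
\end{align*}
The first line is strict at the last $t$ with $\psi_t=1$, and the second at the first such $t$.

\emph{One of them belongs to $\mathcal P$.} Let $\Psi=\sum_{t\geq1}\psi_t$. The sum of the prices changes by $\varepsilon\Psi$ in $p'$ and by $\varepsilon(1-\Psi)$ in $p''$. Since $\Psi$ is an integer, one of these changes is not positive.

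This contradicts the choice of $p$, so $p$ is non-increasing. Finally, let $x$ be any fractional schedule. For $1\leq a\leq b-d_j$, monotonicity and (\ref{eq:dual}) give
\[
b+p(a)+p(b)\ \geq\ d_j+(b-d_j)+p(b-d_j)+p(b)\ \geq\ K_j+d_j.
\]
We multiply by $x_{jab}$ and add up. As no load exceeds $2$, the cost of $x$ is at least the right-hand side of (\ref{eq:value}). We have thus proved the following.

\begin{theorem}\label{thm:lp}
For any non-negative integer lags, the least cost of a fractional schedule is attained by an exact fractional schedule that uses only $a\leq 2n+1$. In particular $V\leq\OPT$.
\end{theorem}

\section{Total completion time}\label{sec:round}

In this section we turn $x^*$ into an exact schedule with total completion time at most $V+O(n^{17/9}\log n)$. We first place the jobs whose lags occur often by a random bipartite matching, and then place the others by a theorem on hypergraphs with small codegrees. Treating heavy pairs by a random matching is an idea that goes back to Kahn and Kayll \cite{KK97}. Our matching combines rounding along alternating paths \cite{GKPS06} with rounding one binary digit at a time \cite{LSV86}. By the insertion rule we may assume that $n$ is large. Put
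\[
\delta=n^{-1/9},\qquad W=\lceil\delta n\rceil=\lceil\delta^{-8}\rceil,\qquad \lambda=\lceil 1/\delta\rceil,\qquad k=\lceil\log_2(6n^2)\rceil.
\]

\paragraph{Placements.}
A \emph{cell} is a slot on a specified machine. A \emph{placement} is a triple $e=\{j,u,v\}$, where $j$ is a job, $u$ and $v$ are cells on different machines whose slots differ by exactly $d_j$, and the earlier of the two slots, denoted by $s_e$, is at most $3n$. There are $6n^2$ placements, and we ignore cells that belong to none. The \emph{profit} of $e$ is $\pi_e=3n-s_e\in[0,3n]$. By the insertion rule, a set of pairwise disjoint placements with total profit $\Pi$ extends to an exact schedule with
\begin{equation}\label{eq:profit}
\sum_jC_j\leq\sum_jd_j+3n^2-\Pi.
\end{equation}

Write $x^*_{ja}$ for $x^*_{j,a,a+d_j}$, taken to be zero unless $1\leq a\leq 2n+1$. We average $x^*$ over $W$ shifts and over the two routes, giving a placement $e$ of job $j$ the weight
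\[
z_e=\frac{1-\delta}{2W}\sum_{h=0}^{W-1}x^*_{j,s_e-h}.
\]
Then $z_e\leq\frac{1}{2W}$. The placements containing a given job have total weight $1-\delta$, and those containing a given cell have total weight at most $1-\delta$. Moreover,
\[
\sum_e\pi_ez_e=(1-\delta)\Big(3n^2-V+\sum_jd_j-\frac{n(W-1)}{2}\Big)\geq 3n^2-V+\sum_jd_j-O(\delta n^2),
\]
where we used $V\geq\sum_jd_j$. By (\ref{eq:profit}) it is enough to find disjoint placements with
\begin{equation}\label{eq:goal}
\Pi\geq\sum_e\pi_ez_e-O(\delta n^2\log n).
\end{equation}

Let $m_d$ be the number of jobs with $d_j=d$. We call the value $d$, these jobs and their placements \emph{frequent} if $m_d\geq\delta^{-3}$, and \emph{rare} otherwise. Let $z(u)$, $z(u,v)$ and $z(j,u)$ denote the total weight of the \emph{rare} placements that contain the indicated cells and job. Two cells determine $d_j$, and a job and a cell lie together in at most two placements. Hence
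\begin{equation}\label{eq:codeg}
z(u,v)\leq\delta^5,\qquad\qquad z(j,u)\leq\delta^8.
\end{equation}

\paragraph{A random matching.}
Join two cells by an \emph{ordinary} edge if they lie in a common frequent placement. All such placements have the same $d_j$ and the same profit, which we call the \emph{length} and the profit of the edge. The weight of the edge is their total weight, rounded down to a multiple of $2^{-k}$. This rounding loses total weight at most $1$. Next attach to every cell $u$ a \emph{pendant} edge, leading to a new vertex of its own, whose weight $q_u$ brings the total weight at $u$ to $1$. Thus
\begin{equation}\label{eq:q}
q_u\geq z(u)+\delta.
\end{equation}
The resulting graph is bipartite.

We change its weights in rounds $i=k,k-1,\dots,1$. At the start of round $i$ all weights are non-negative multiples of $2^{-i}$, and the total at each cell is at most $1$. Call an edge \emph{odd} if its weight is an odd multiple of $2^{-i}$. At each cell pair off the odd edges, leaving at most one unpaired. The pairs link the odd edges into trails. Closed trails have an even number of edges, and pendant edges occur only at the ends of open trails.

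In each trail $f_1,\dots,f_m$ we \emph{cut} the edges $f_r$ with $r<m$ and $r$ divisible by $\lambda$, by reducing their weights by $2^{-i}$. Cut edges are ordinary. A trail with a cut has at least $m-2\geq\frac{m-1}{2}$ ordinary edges, so at most a fraction $2/\lambda$ of the odd ordinary edges is cut. What remains of the trails consists of \emph{pieces} with at most $2\lambda$ edges each. For the pieces one after another we toss a fair coin. We add $+2^{-i}$ and $-2^{-i}$ alternately to the weights along the piece, and the coin decides which sign comes first.

All weights are now non-negative multiples of $2^{-i+1}$. The total weight of two paired edges has not increased. If a cell had an unpaired odd edge, then its total was at most $1-2^{-i}$. So the total at each cell is still at most $1$, and after the last round the edges of weight $1$ form a matching.

\paragraph{Frequent jobs.}
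The change made by a coin has mean zero given the past, and cuts only reduce weights. Hence at any stage the expected weight of the ordinary edges of length $d$ is at most $m_d$. In round $i$, therefore, the expected number of odd ordinary edges of length $d$ is at most $2^im_d$, and that of all odd ordinary edges is at most $2^in$. The expected weight removed by cuts in all rounds is then at most $2kn/\lambda$. It follows that the ordinary edges of the final matching have expected profit at least
\begin{equation}\label{eq:freq}
\sum_{e\text{ frequent}}\pi_ez_e-O(\delta n^2\log n).
\end{equation}

The matching has at most $m_d+S_d$ edges of length $d$, where $S_d$ is the total change that the coins make to the weight of such edges. A piece with $c$ edges of length $d$ contributes at most $2^{-i}c$ in absolute value to $S_d$, and $c^2\leq2\lambda c$. Since martingale increments are orthogonal,
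\[
\E S_d^2\leq\sum_{i=1}^k4^{-i}\cdot2\lambda\cdot2^im_d\leq2\lambda m_d\leq4\delta^2m_d^2.
\]
For each frequent $d$ we discard edges until at most $m_d$ of length $d$ remain, and we assign those to distinct jobs with $d_j=d$. The expected number of discarded edges is at most $\sum_d\E|S_d|\leq2\delta n$. We obtain disjoint frequent placements whose expected profit is still bounded below by (\ref{eq:freq}).

\paragraph{Rare jobs.}
At each stage let $g_u$ be the current weight of the pendant edge at $u$ divided by $q_u$. Initially $g_u=1$, and always $0\leq g_u\leq1/q_u\leq1/\delta$. A coin in round $i$ changes at most two of the numbers $g_u$, each by at most $2^{-i}/\delta$ and with conditional mean zero. Each $g_u$ changes at most once in a round. For a rare placement $e=\{j,u,v\}$ let $\hat z_e$ be the final value of $z_eg_ug_v$. If $\hat z_e>0$, then neither $u$ nor $v$ is used by a frequent job. We show that the weights $\hat z$ retain the profit of $z$ on the rare placements, and that they exceed $1$ at the jobs and cells by little.

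A coin changes $z_eg_ug_v$ by
\[
z_e(g_v\Delta g_u+g_u\Delta g_v)+z_e\Delta g_u\Delta g_v,
\]
where $g_u,g_v$ are the values before the toss and $\Delta g_u,\Delta g_v$ are their changes. Let $X_e$ and $Y_e$ be the sums of the first and of the second term over all coins. Then $\hat z_e=z_e+X_e+Y_e$, and $X_e$ is a sum of martingale increments. A coin contributes to the numbers $Y_e$ only if its piece has pendant edges at two different cells, and such a piece contains an ordinary edge. By (\ref{eq:codeg}) its contributions add up to at most $4^{-i}\delta^3$ in absolute value. Hence
\begin{equation}\label{eq:Y}
\E\sum_{e\text{ rare}}|Y_e|\leq\sum_{i=1}^k2^in\cdot4^{-i}\delta^3\leq\delta^3n,
\qquad\text{and so}\qquad
\E\sum_{e\text{ rare}}\pi_e\hat z_e\geq\sum_{e\text{ rare}}\pi_ez_e-3\delta^3n^2.
\end{equation}

The \emph{excess} of a job or a cell is the amount, if positive, by which the weights $\hat z_e$ of the rare placements containing it add up to more than $1$. Consider a rare job $j$. A coin in round $i$ changes $\sum_{e\ni j}X_e$ by at most $2^{-i}\delta^{-2}\sum_uz(j,u)$, where $u$ runs over the at most two cells whose pendant edges lie in its piece. The numbers $z(j,u)$ add up to at most $2$ over all cells, so (\ref{eq:codeg}) gives
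\[
\E\Big(\sum_{e\ni j}X_e\Big)^2\leq\sum_{i=1}^k4^{-i}\delta^{-4}\cdot2\sum_uz(j,u)^2\leq2\delta^4.
\]
The excess of $j$ is at most $|\sum_{e\ni j}X_e|+\sum_{e\ni j}|Y_e|$. With (\ref{eq:Y}), the expected total excess of the jobs is $O(\delta^2n)$.

Now consider a cell $u$, and put $Z_u=\sum_vz(u,v)(g_v-1)$ with the final values $g_v$. In the same way,
\[
\E Z_u^2\leq\sum_{i=1}^k4^{-i}\delta^{-2}\cdot2\sum_vz(u,v)^2\leq\delta^3z(u).
\]
By (\ref{eq:q}) we have
\[
\sum_{e\ni u}\hat z_e=g_u\,(z(u)+Z_u)\leq\frac{z(u)+Z_u}{q_u}\leq1+\frac{(Z_u-\delta)^+}{\delta}\leq1+\frac{Z_u^2}{\delta^2}.
\]
The expected total excess of the cells is therefore at most $\delta\sum_uz(u)\leq2\delta n$.

We reduce the weights $\hat z_e$ to non-negative weights $z'_e$ with no excess, removing no more weight than the total excess. This costs $O(\delta n^2)$ in expected profit. By (\ref{eq:freq}) and (\ref{eq:Y}) we can now fix an outcome of the coins for which the profit $\Pi_1$ of the chosen frequent placements satisfies
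\begin{equation}\label{eq:both}
\Pi_1+\sum_{e\text{ rare}}\pi_ez'_e\geq\sum_e\pi_ez_e-O(\delta n^2\log n).
\end{equation}

It remains to round $z'$. We use the following special case of a result of Kang et al.\ \cite[Corollary 1.6]{KKMO23}, which sharpens a theorem of Molloy and Reed \cite{MR00}.
\begin{quote}
There is $N_0$ with the following property. Let $H$ be a $3$-uniform multi-hypergraph on $N\geq N_0$ vertices, and let $D\geq\exp(\sqrt{\log N})$. If each vertex lies in at most $D$ edges and each pair of vertices in at most $D^{8/9}$ edges, then the edges of $H$ can be partitioned into at most $(1+D^{-1/27})D$ matchings.
\end{quote}
Take $D=n^3$. Let the vertices of $H$ be the jobs and the cells, so that $n\leq N\leq13n^2$, and let $H$ contain $\lfloor Dz'_e\rfloor$ copies of each rare placement $e$. Each vertex lies in at most $D$ edges. Since $z'_e\leq\delta^{-2}z_e$, by (\ref{eq:codeg}) each pair lies in at most $\delta^3D=D^{8/9}$ edges. So $H$ splits into at most $(1+\delta)D$ matchings. The total profit of its edges is at least $D\sum_e\pi_ez'_e-18n^3$, and thus one of the matchings has profit at least
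\[
\frac{1}{1+\delta}\Big(\sum_{e\text{ rare}}\pi_ez'_e-18\Big)\geq\sum_{e\text{ rare}}\pi_ez'_e-O(\delta n^2).
\]
Its placements are disjoint from the frequent ones already chosen. By (\ref{eq:both}) the two sets together satisfy (\ref{eq:goal}). Since $V\leq\OPT$ by Theorem \ref{thm:lp}, and $\OPT>\frac{n^2}{2}$, we arrive at the main result.

\begin{theorem}\label{thm:main}
Every instance of $O2|p_{ij}=1,l_j|\sum C_j$ with $n\geq2$ jobs and integer lags satisfies
\[
\OPT\leq\OPTex\leq\OPT+O(n^{17/9}\log n)\leq\big(1+O(n^{-1/9}\log n)\big)\OPT,
\]
where the constants do not depend on the lags.
\end{theorem}

An exact schedule remains feasible, with waiting, when lags are shortened. Theorem \ref{thm:main} therefore also limits anomalies of the kind studied in \cite{SW05}: shortening any number of exact lags increases the optimal total completion time by at most $O(n^{17/9}\log n)$.

\section{Makespan}\label{sec:cmax}

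Let $C$ be the optimal makespan, and suppose that $C\leq2d_j$ for all $j$. We show that an exact schedule attains $C$. The argument uses a chain of exchanges in the spirit of Hall \cite{H52}.

Call a slot $t$ \emph{early} if $t\leq\frac C2$, and \emph{late} otherwise. In a schedule with makespan $C$ we have $a_j\leq C-d_j\leq\frac C2$ and $b_j\geq d_j+1>\frac C2$. So early slots hold only earlier operations, and late slots hold only later operations. The multigraph of slots and jobs is thus bipartite, and we can color the jobs red and blue so that no slot holds two operations of the same color.

Consider the schedules with makespan $C$ that have the least total waiting, and suppose that this total is positive. Choose one of them and a waiting job $J_j$ in it so that $a_j$ is as large as possible. Color the jobs so that $J_j$ is red. The \emph{successor} of a red job $J_i$ is the blue job $J_h$ with $a_h=a_i+1$, if there is one. The successor of a blue job $J_i$ is the red job $J_h$ with $b_h=b_i-1$, if there is one. Each job has at most one successor and succeeds at most one job. Hence the chain of successors that starts at $J_j$ either returns to $J_j$ or ends at a job with no successor.

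If the chain returns to $J_j$, we move its red jobs one slot later and its blue jobs one slot earlier. Each red job exchanges the slot of its earlier operation with its successor, and each blue job does the same with its later operation. The number of operations in each slot and the waiting of each job are unchanged. However, $a_j$ has increased, contrary to its choice.

If the chain ends at a job $J_i$, we make the same moves but leave the later operation of $J_j$ where it is. The waiting of $J_j$ drops by one, and that of the other jobs is unchanged. Every moved operation takes part in an exchange, except for one operation of $J_i$. If $J_i$ is red, this operation enters slot $a_i+1$. The other operation of $J_i$ ends up in a slot not exceeding $C$, so $a_i+1\leq C-d_i$ is early. As $J_i$ has no successor, that slot held no blue operation, and so it has room. If $J_i$ is blue, the operation enters slot $b_i-1$. The other operation of $J_i$ ends up in slot $a_i-1\geq1$, so $b_i-1\geq d_i+1$ is late. That slot held no red operation, and so it has room. In both cases we get a schedule with makespan at most $C$ and less total waiting, again a contradiction.

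The assumption $C\leq2d_j$ cannot be relaxed even by one. Take $2d+1$ jobs, all with $d_j=d$. For $t=1,\dots,2d+1$ give a job the slots $t$ and $t+d$, reduced modulo $2d+1$ to the range $1,\dots,2d+1$. Its slots differ by $d$ or $d+1$ and every slot is full, so the optimal makespan is $2d+1$. In an exact schedule both slots of a job lie in one residue class modulo $d$, and some class receives three jobs. Within the slots $1,\dots,3d$ a class has three slots, and every job in the class uses the middle one. An exact schedule thus has makespan at least $3d+1$. This gives the following theorem.

\begin{theorem}\label{thm:cmax}
An instance of $O2|p_{ij}=1,l_j|C_{\max}$ with integer lags and optimal makespan at most $2l_{\min}+2$ has an optimal schedule in which no job waits. For every $l_{\min}\geq0$ there is an instance with optimal makespan $2l_{\min}+3$ in which every exact schedule has makespan at least $3l_{\min}+4$.
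\end{theorem}

\section{Single machine}\label{sec:single}

The rounding in Section \ref{sec:round} relies on the two machines, which make the graph of cells bipartite. We finish by showing that Theorem \ref{thm:main} fails if all operations are processed on one machine.

Let $d$ be even. Take $d$ jobs with $d_j=d$ and $\frac d2$ jobs with $d_j=2d$. For each odd $r<d$ put two short jobs in the slots $(r+1,r+1+d)$ and $(r+d,r+2d)$, and put a long job in the slots $(r,r+1+2d)$. Each long job waits one unit, each of the slots $1,\dots,3d$ is used once, and the total completion time is $\frac{13}{4}d^2+d$.

Now let $U$ be the set of the $3d$ slots used by an exact schedule, and let $I=\{1,\dots,3d\}$. Each residue class modulo $d$ contains an even number of slots of $U$ and three slots of $I$. The symmetric difference $U\triangle I$ therefore has at least $d$ elements. Since $|U|=|I|$,
\[
\sum_{t\in U}t-\sum_{t\in I}t=\sum_{t\in U\triangle I}\Big|t-3d-\frac12\Big|\geq2\Big(\frac12+\frac32+\dots+\frac{d-1}{2}\Big)=\frac{d^2}{4}.
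\]
Hence the total completion time of the exact schedule is
\[
\frac12\Big(\sum_{t\in U}t+\sum_jd_j\Big)\geq\frac12\Big(\frac{9d^2}{2}+\frac{d^2}{4}+2d^2\Big)=\frac{27}{8}d^2.
\]
Comparing the two totals yields our last theorem.

\begin{theorem}\label{thm:single}
On a single machine there are instances with arbitrarily many jobs, two unit-time operations per job and two distinct lags, in which forbidding waiting increases the optimal total completion time by a factor of at least $\frac{27}{26}-o(1)$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{AB07}
A.~A. Ageev and A.~E. Baburin.
Approximation algorithms for UET scheduling problems with exact delays.
\emph{Operations Research Letters}, 35:533--540, 2007.

\bibitem{BKCS04}
P.~Brucker, S.~Knust, T.~C.~E. Cheng, and N.~V. Shakhlevich.
Complexity results for flow-shop and open-shop scheduling problems with transportation delays.
\emph{Annals of Operations Research}, 129:81--106, 2004.

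\bibitem{FG23}
D.~Fischer and P.~Gy\"orgyi.
Approximation algorithms for coupled task scheduling minimizing the sum of completion times.
\emph{Annals of Operations Research}, 328:1387--1408, 2023.

\bibitem{GKPS06}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan.
Dependent rounding and its applications to approximation algorithms.
\emph{Journal of the ACM}, 53:324--360, 2006.

\bibitem{H52}
M.~Hall, Jr.
A combinatorial problem on abelian groups.
\emph{Proceedings of the American Mathematical Society}, 3:584--587, 1952.

\bibitem{KK97}
J.~Kahn and P.~M. Kayll.
Fractional v.\ integral covers in hypergraphs of bounded edge size.
\emph{Journal of Combinatorial Theory, Series A}, 78:199--235, 1997.

\bibitem{KKMO23}
D.~Y. Kang, D.~K\"uhn, A.~Methuku, and D.~Osthus.
New bounds on the size of nearly perfect matchings in almost regular hypergraphs.
\emph{Journal of the London Mathematical Society}, 108, 2023. Numbering as in arXiv:2010.04183.

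\bibitem{K21}
W.~Kubiak.
On the complexity of open shop scheduling with time lags.
arXiv:2107.08102, 2021.

\bibitem{LSV86}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi.
Discrepancy of set-systems and matrices.
\emph{European Journal of Combinatorics}, 7:151--160, 1986.

\bibitem{MR00}
M.~Molloy and B.~Reed.
Near-optimal list colorings.
\emph{Random Structures \& Algorithms}, 17:376--402, 2000.

\bibitem{MR10}
A.~Munier-Kordon and D.~Rebaine.
The two-machine open-shop problem with unit-time operations and time delays to minimize the makespan.
\emph{European Journal of Operational Research}, 203:42--49, 2010.

\bibitem{SW05}
F.~C.~R. Spieksma and G.~J. Woeginger.
The no-wait flow-shop paradox.
\emph{Operations Research Letters}, 33:603--608, 2005.

\bibitem{Y96}
W.~Yu.
\emph{The two-machine flow shop problem with delays and the one-machine total tardiness problem}.
PhD thesis, Technische Universiteit Eindhoven, 1996.

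\bibitem{YHL04}
W.~Yu, H.~Hoogeveen, and J.~K. Lenstra.
Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard.
\emph{Journal of Scheduling}, 7:333--348, 2004.

\end{thebibliography}

\end{document}
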